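# Rank-Likelihood Posteriors for Nonparanormal Graphical Models in Ultra-High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonparanormal graphical model, the observed variables are unknown increasing functions of Gaussian variables with a sparse inverse correlation matrix. Mulgrave and Ghosal showed that the rank-likelihood posterior is consistent at almost every parameter when the dimension $p$ is fixed. We study the same likelihood when both $p$ and the number of edges may greatly exceed the sample size $n$. We use spike-and-slab and horseshoe priors restricted to sparse matrices that satisfy a maximum principle. This class includes diagonally dominant matrices on arbitrary sparse graphs and well-conditioned matrices on lattices. For bounded degree and $\log p=o(n)$, the posterior contracts entrywise at the rate $\sqrt{\log(np)/n}$ at every parameter in the class. It also selects the true graph when the signals are of that order. The range of dimensions is optimal, and so is the rate when $p$ is at least a power of $n$. When $\log p=o(\sqrt n)$, we obtain a Bernstein–von Mises theorem for the spike-and-slab prior, with the variance of an oracle who knows the graph.

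## 1. Introduction

A Gaussian graphical model records conditional independence through the zeros of a precision matrix. The nonparanormal model (Liu et al., 2009) keeps this structure but allows an unknown increasing transformation of each variable. Ranks are unaffected by such transformations. A Bayesian analysis based on the rank-likelihood (Hoff, 2007) therefore needs a prior only on the inverse correlation matrix $\Psi$.

Mulgrave and Ghosal (2018, Theorem 6.1) proved that the resulting posterior is consistent for fixed $p$ at Lebesgue-almost every true value $\Psi_0$. Their proof, like those of Murray et al. (2013) and Feldman and Gu (2026) in related models, uses Doob's theorem and gives no rate. The matrices with a missing edge form a null set, so the result also gives no guarantee at any sparse model. Hoff et al. (2014) proved local asymptotic normality of the rank-likelihood for fixed $p$, by comparison with a Gaussian model with unknown variances.

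In growing dimension, the closest work concerns directed graphs with a known ordering. Nazari and Arashi (2026a) state the contraction rate $\sqrt{(p+s)\log p/n}$, selection consistency and a conditional Bernstein–von Mises theorem for a rank-likelihood posterior. They assume that the total number of edges is $s=o(\sqrt{n/\log p})$. Their rate has the same form as the Gaussian rate of Banerjee and Ghosal (2015), and is uninformative when $p>n$. Nazari and Arashi (2026b) allow $\log p=o(n)$, but replace the rank-likelihood by a plug-in likelihood and require signals of order $(\log(p\vee n)/n)^{1/4}$. Frequentist rank-based estimators, in contrast, attain the entrywise rate $\sqrt{\log p/n}$ (Liu et al., 2012; Xue and Zou, 2012).

We show that the exact rank-likelihood posterior attains the entrywise rate $\sqrt{\log(np)/n}$, with no exceptional null set and no restriction on the total number of edges. No ordering or decomposability of the graph is assumed. The standard argument by tests and prior mass does not reach this regime, because it incurs a cost proportional to the total number of parameters.

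We instead show that the transformed variables imputed by the posterior have the same sample correlations as the true transformed variables, up to an error of order $(\log p+\log^2n)/n$. This holds simultaneously for all candidate parameters in our class, however far they are from the truth. Zhao (2026) proved a bound of this kind for deterministic normal scores, and we use his coupling argument in Lemma 3.3. The new difficulty is that the imputed variables follow a truncated Gaussian law in dimension $np$, in which the columns interact.

Section 2 gives the model and the prior. Section 3 proves the approximation for the transformed variables. Section 4 contains the main result, Theorem 4.1, followed by a discussion of its sharpness and limitations. Section 5 treats credible intervals.

## 2. Model and Prior

Throughout, $n\ge3$, $p\ge2$ and
$$m=n-1,\qquad N=np,\qquad \epsilon=\sqrt{(\log N)/n},\qquad \eta=\log p+\log^2n .$$
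For a matrix $A$, let $\|A\|_{\max}$ be the largest absolute entry, $\|A\|_1$ the largest absolute row sum, and $\|A\|$ the spectral norm. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\operatorname{corr}(Z)$ for the sample correlation matrix of the columns of $Z$. The letter $C$ denotes universal constants.

### 2.1. Rank-Likelihood

For unknown strictly increasing functions $H_1,\dots,H_p$, the vectors $(H_1(X_{i1}),\dots,H_p(X_{ip}))$, $i\le n$, are independent $\mathrm N_p(0,\Sigma_0)$. Here $\Sigma_0=\Psi_0^{-1}$ is a correlation matrix. The graph $G_0$ consists of the pairs $jk$, $j\ne k$, with $\psi_{0,jk}\ne0$. If $R$ is the array of within-column ranks, the posterior is
$$\Pi(d\Psi\mid R)\propto \Pr(R\mid\Psi)\,\Pi(d\Psi).$$

As in Pitt et al. (2006), we parameterize by the positive definite matrix $\Theta$ with entries $\theta_{jk}=\psi_{jk}/\sqrt{\psi_{jj}\psi_{kk}}$. It has unit diagonal, and its other entries are the negative partial correlations. It determines $\Psi$, because $\psi_{jj}=(\Theta^{-1})_{jj}$.

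### 2.2. Parameter Space

Let $\Lambda(\Theta)$ be the smallest constant in the maximum principle
$$\max_j\Gamma_{jj}\le\Lambda(\Theta)\max_j(\Theta\Gamma)_{jj}\qquad\text{for all positive semidefinite }\Gamma. \tag{1}$$
If $\Gamma$ is restricted to rank one, this is the reciprocal of the constant used by Mathias and Pang (1990) for complementarity problems. For $M\ge2$, define
$$\mathcal K(M)=\{\Theta:\ \|\Theta\|_1\le M,\ \Lambda(\Theta)\le M\}.$$

**Lemma 2.1.** *Let $\lambda$ be the smallest eigenvalue of $\Theta$.*

*(a) We have $1/\lambda\le\Lambda(\Theta)\le p/\lambda$.*

*(b) We have $1/\Lambda(\Theta')\ge1/\Lambda(\Theta)-\|\Theta'-\Theta\|_1$. In particular, $\Lambda(\Theta)\le1/(1-r)$ if $\|\Theta-I\|_1\le r<1$.*

*(c) Suppose that every ball of radius $r$ in the graph of $\Theta$ has at most $V(1+r)^V$ vertices. Then $\Lambda(\Theta)$ is bounded in terms of $V$, $1/\lambda$ and $\|\Theta\|_1$ alone.*

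*(d) If $\Theta\in\mathcal K(M)$, then $1\le\psi_{jj}\le M$, $\|\Psi\|_1\le M^2$, and the eigenvalues of $\Psi$ lie in $[1/M,M^2]$. Moreover,*
$$\max_j\Gamma_{jj}\le M^4\max_j(\Gamma\Psi^{-1})_{jj}\qquad\text{for all }\Gamma\succeq0. \tag{2}$$

*Proof.* For the lower bound in (a), take $\Gamma=xx^T$ with $x$ an eigenvector for $\lambda$. For the upper bound, use $\operatorname{tr}(\Theta\Gamma)\ge\lambda\operatorname{tr}\Gamma$. Part (b) follows from $|\Gamma_{jk}|\le\max_i\Gamma_{ii}$ and $\Lambda(I)=1$.

For (c), we use exponential weights in the manner of Combes and Thomas (1973). Fix a vertex $o$ and put $u_j=e^{-s\operatorname{dist}(o,j)}$. Along every edge, $(u_j-u_k)^2/2\le(\cosh s-1)u_ju_k$. Hence
$$\sum_ju_j^2(\Theta\Gamma)_{jj}=\sum_{j,k}\theta_{jk}\Gamma_{jk}\Big\{u_ju_k+\frac{(u_j-u_k)^2}2\Big\}\ge\{\lambda-\|\Theta\|_1(\cosh s-1)\}\sum_ju_j^2\Gamma_{jj}.$$
Choose $s>0$ so that the last factor in braces is $\lambda/2$. The right side is then at least $\lambda\Gamma_{oo}/2$, and $\sum_ju_j^2$ is bounded by the growth condition.

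The first assertions of (d) follow from (a). For (2), write $\Psi=D\Theta D$ with $D$ diagonal, and set $\Gamma'=D\Psi^{-1}\Gamma\Psi^{-1}D$. Then $\Theta\Gamma'=D^{-1}\Gamma\Psi^{-1}D$ has the same diagonal as $\Gamma\Psi^{-1}$. Also $\Gamma=D\Theta\Gamma'\Theta D$, so $\Gamma_{jj}\le M^3\max_k\Gamma'_{kk}$. Now apply (1) to $\Gamma'$. ∎

Thus a single $M$ covers, in all dimensions, uniformly diagonally dominant models on arbitrary graphs. The same is true of well-conditioned banded and lattice models, including the autoregressive examples of Mulgrave and Ghosal (2018).

### 2.3. Prior on the Partial Correlations

Let $a\ge1$ and $0\le\delta\le1/N$. Let $\nu$ be a probability measure on $(-1,1)$ such that
$$\nu(dx)\ge N^{-a-3}dx\ \text{ on }(-1,1),\qquad \nu(dx)\le N^{-a}dx\ \text{ on }\{\delta<|x|<1\}. \tag{3}$$
There are two main examples.

- The spike-and-slab prior that is uniform on $(-1,1)$ with probability $N^{-a}$, and zero otherwise, satisfies (3) with $\delta=0$.
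- The horseshoe prior with global scale $N^{-a-2}$, truncated to $(-1,1)$, satisfies (3) with $\delta=1/N$ for large $N$. Indeed, the standard horseshoe density lies between $\frac k2\log(1+4/x^2)$ and $k\log(1+2/x^2)$, where $k=(2\pi^3)^{-1/2}$ (Carvalho et al., 2010, Theorem 1).

Define $G(\Theta)=\{jk:j\neq k,\ |\theta_{jk}|>\delta\}$. Let $\mathcal K(M,d)$ consist of those $\Theta\in\mathcal K(M)$ for which $G(\Theta)$ has maximum degree at most $d$. The prior $\Pi$ draws $\theta_{jk}$, $j<k$, independently from $\nu$ and conditions on $\Theta\in\mathcal K(M,d)$.

## 3. Recovery of the Transformed Variables

Let $\mathbb H=\{z\in\mathbb R^n:\sum_iz_i=0\}$. Let $Y=(Y_1,\dots,Y_p)\in\mathbb H^p$ be the true transformed data after centering each column, and let $\mathcal D\subset\mathbb H^p$ be the convex cone of matrices with ranks $R$.

Centering and rescaling columns does not change the ranks. We may therefore take the imputed variables $Z$, given $\Theta$ and $R$, to have the law
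$$\mu_\Theta(dZ)\propto\exp\{-\tfrac12\operatorname{tr}(\Theta Z^TZ)\}\,\mathbf 1_{\mathcal D}(Z)\,dZ .$$

**Theorem 3.1.** *There is a universal constant $c_0$ such that, for all $n$, $p$ and $\Sigma_0$, the following holds with probability at least $1-N^{-3}$. For every $M\ge2$ and every $\Theta\in\mathcal K(M)$,*
$$\mu_\Theta\Big\{\|\operatorname{corr}(Z)-\operatorname{corr}(Y)\|_{\max}>M^{c_0}\frac\eta n\Big\}\le N^{-3}.$$

The proof occupies the rest of this section.

### 3.1. Spacings

Fix a column $j$. For $z\in\mathbb H$, let $z_{(r)}$ be the coordinate of $z$ at the observation that has rank $r$ in column $j$. Define
$$\nabla_rz=z_{(r+1)}-z_{(r)},\qquad T_rz=\sum_{i>r}z_{(i)},\qquad w_r=\frac{r(n-r)}n .$$
Sums over $r$ run from $1$ to $m$, and $\sum_r1/w_r\le C\log n$.

Let $e_r$ be the centered indicator of the observations with rank above $r$. Then $z=\sum_r(\nabla_rz)e_r$, $T_rz=\langle z,e_r\rangle$ and $\|e_r\|^2=w_r$. In particular,
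$$\langle u,z\rangle=\sum_rT_ru\,\nabla_rz\qquad(u,z\in\mathbb H). \tag{4}$$
If all spacings $\nabla_rz$ are positive, then $r\mapsto T_rz$ is concave and vanishes at $0$ and $n$. In that case
$$T_rz\ge\frac{w_r}n\max_sT_sz=\frac{w_r}{2n}\sum_i|z_i|. \tag{5}$$

**Lemma 3.2.** *Let $v_1,\dots,v_p\in\mathbb H$, and let $Z$ have law proportional to $\exp(\sum_k\langle v_k,Z_k\rangle)\mu_\Theta(dZ)$. For a fixed $j$, put*
$$F_j=\sum_k\theta_{jk}Z_k-v_j,\qquad g_r=\mathrm E\nabla_rZ_j,\qquad f_r=\mathrm ET_rF_j,\qquad\kappa_r=1-f_rg_r .$$
*Then $\mathrm E(T_rF_j\,\nabla_rZ_j)=1$ and $0\le\kappa_r\le\min(1,w_rg_r^2)$. In particular, $\mathrm E\langle F_j,Z_j\rangle=m$.*

*Proof.* Use the spacings of all columns as coordinates. Then $\mathcal D$ is an orthant, and the negative log-density is a positive definite quadratic. Its first and second derivatives in $X=\nabla_rZ_j$ are $T_rF_j$ and $w_r$.

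Write the marginal density of $X$ on $[0,\infty)$ as $e^{-\phi}$. Differentiation under the integral gives
$$\phi'(x)=\mathrm E(T_rF_j\mid X=x),\qquad\phi''(x)=w_r-\operatorname{Var}(T_rF_j\mid X=x)\le w_r .$$
Marginals of log-concave densities are log-concave (Prékopa, 1973), so $\phi''\ge0$. Integration by parts gives $\mathrm E\{X\phi'(X)\}=1$ and $f_r=e^{-\phi(0)}>0$. Therefore $\kappa_r\le1$ and
$$\kappa_r=\operatorname{Cov}(X,\phi'(X))\in[0,w_r\operatorname{Var}X].$$
A log-concave law on $[0,\infty)$ has increasing failure rate, and hence coefficient of variation at most one (Barlow and Proschan, 1975, Chapter 4). Thus $\operatorname{Var}X\le g_r^2$. The last assertion follows from (4). ∎

### 3.2. Reference Scores

Let $q$ minimize $\frac12\|z\|^2-\sum_r\log(z_{r+1}-z_r)$ over increasing $z\in\mathbb H$, and put $\alpha_r=q_{r+1}-q_r$. This discretization of the normal law appears, in another context, in Hall et al. (2014). Let $A_j$ be $q$ arranged in the order of column $j$. The stationarity equations and (4) give
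$$T_rA_j=1/\alpha_r,\qquad\|A_j\|^2=m. \tag{6}$$

Let $h=\max_r1/\alpha_r$. Every spacing is at least $1/h$, so $m=\|q\|^2\ge n(n^2-1)/(12h^2)$. Hence $h\ge n/4$. By (5), $\alpha_r\le4/w_r$, and so
$$\sum_rw_r\alpha_r^2\le C\log n. \tag{7}$$

Using the order of column $j$, define a seminorm on $\mathbb H$ by
$$[u]_j=\sup\Big\{|\langle u,x\rangle|:\ x\in\mathbb H,\ \|x\|\le1,\ \sum_r(\nabla_rx)_-^2/\alpha_r^2\le1\Big\},$$
where $x_-$ denotes the negative part. Clearly $[u]_j\le\|u\|$. Let $U_{jk}$ be the projection of $A_k$ on the orthogonal complement of $A_j$.

**Lemma 3.3.** *With probability at least $1-N^{-3}$, for all $j,k$,*
$$\|Y_j-A_j\|\le C\sqrt\eta,\qquad[U_{jk}]_j\le C\sqrt\eta,\qquad|\langle U_{jk},Y_j\rangle|\le C\eta .$$

*Proof.* The sorted version $z$ of $Y_j$ has the law in Lemma 3.2, with one column and $v=0$. By (5), $f_r\ge w_r\mathrm E|Y_{1j}|/2\ge w_r/4$. Since $g_r\le1/f_r$, we get $\kappa_r\le16/w_r$. By (4) and (6), $\mathrm E\|z-\mathrm Ez\|^2=\sum_r\kappa_r$ and
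$$\|\mathrm Ez-q\|^2=\sum_r(f_r-1/\alpha_r)(g_r-\alpha_r)\le\sum_r(2-\kappa_r-2\sqrt{1-\kappa_r})\le\sum_r\kappa_r .$$
Hence $\mathrm E\|Y_j-A_j\|^2\le C\log n$. Sorting is 1-Lipschitz, so Gaussian concentration and a union bound give the first inequality.

Next let $x$ belong to the set defining $[\cdot]_j$. Summation by parts gives
$$\sum_r\sqrt{w_r}\,|\nabla_rx|=\sum_{i=1}^nx_{(i)}(\sqrt{w_{i-1}}-\sqrt{w_i})+2\sum_r\sqrt{w_r}(\nabla_rx)_-\le C\sqrt{\log n}.$$
Here we used the Cauchy–Schwarz inequality, (7), and $(\sqrt{w_{i-1}}-\sqrt{w_i})^2\le1/(w_{i-1}+w_i)$. By (4),
$$[u]_j\le C\sqrt{\log n}\,\max_r|T_ru|/\sqrt{w_r}.$$

The vector $\xi=Y_k-\Sigma_{0,jk}Y_j$ is independent of $Y_j$. It is a standard Gaussian vector in $\mathbb H$ multiplied by a factor of at most one. The last display therefore gives $\mathrm E([\xi]_j\mid Y_j)\le C\log n$. Apply Gaussian concentration conditionally on $Y_j$, and take a union bound over $j,k$. With the required probability,
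$$[\xi]_j\le C\sqrt\eta,\qquad|\langle\xi,A_j\rangle|\le C\sqrt{m\eta},\qquad|\langle\xi,Y_j-A_j\rangle|\le C\eta .$$

Now $\|A_k-\Sigma_{0,jk}A_j-\xi\|\le C\sqrt\eta$. Projecting orthogonally to $A_j$ and using the middle bound gives $\|U_{jk}-\xi\|\le C\sqrt\eta$. The remaining claims follow, because $\langle U_{jk},Y_j\rangle=\langle U_{jk},Y_j-A_j\rangle$. ∎

### 3.3. Proof of Theorem 3.1

Work on the event of Lemma 3.3 and fix $\Theta\in\mathcal K(M)$. In this proof, $K$ denotes quantities bounded by a universal power of $M$. We may assume that $\eta/n$ is below any fixed negative power of $M$, since otherwise the assertion is trivial for large $c_0$.

*Step 1: the mean under a tilt.* Let $Z$ be as in Lemma 3.2, where for each $j$
$$v_j\perp A_j,\qquad\|v_j\|\le\sqrt m,\qquad[v_j]_j\le C\sqrt\eta. \tag{8}$$
Put
$$b_j=\langle\mathrm EZ_j,A_j\rangle/m,\qquad W_j=Z_j-b_jA_j,\qquad\Gamma_{jk}=\mathrm E\langle W_j,W_k\rangle .$$
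Then $\Gamma\succeq0$ and $\mathrm EW_j\perp A_j$. Also $b_j>0$ by (4) and (6).

Let $y^2=\max_j\mathrm E\|Z_j\|^2$. Apply (1) to $\mathrm EZ^TZ$ and use $\mathrm E\langle F_j,Z_j\rangle=m$. This gives $y^2\le M(m+\sqrt m\,y)$, so $y\le2M\sqrt m$ and $b_j\le2M$.

Fix $j$ and put $x_r=g_r/(b_j\alpha_r)$. By (4) and (6), $\sum_rx_r=m$. Consequently
$$J_j:=\sum_r\frac{(x_r-1)^2}{x_r}=\sum_r\frac1{x_r}-m .$$
Lemma 3.2 now yields the identity
$$\mathrm E\langle F_j,W_j\rangle=m-b_j\sum_rf_r\alpha_r=-J_j+\sum_r\kappa_r/x_r .$$
If $x_r\le3$, then $\kappa_r/x_r\le3b_j^2w_r\alpha_r^2$. If $x_r>3$, then $\kappa_r/x_r\le1/x_r\le(x_r-1)^2/(4x_r)$. By (7),
$$\mathrm E\langle F_j,W_j\rangle+\tfrac34J_j\le K\log n. \tag{9}$$

On the other hand, since $\mathrm EW_j\perp A_j$,
$$\mathrm E\langle F_j,W_j\rangle=(\Theta\Gamma)_{jj}+\langle u_j,\mathrm EW_j\rangle,\qquad u_j=\sum_k\theta_{jk}b_kU_{jk}-v_j,$$
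and $[u_j]_j\le K\sqrt\eta$. We have $\nabla_r\mathrm EW_j=b_j\alpha_r(x_r-1)$, and $(x-1)_-^2\le(x-1)^2/x$ for $x>0$. Hence, for every $u\in\mathbb H$,
$$|\langle u,\mathrm EW_j\rangle|\le[u]_j\big(\sqrt{\Gamma_{jj}}+b_j\sqrt{J_j}\big). \tag{10}$$
Substituting in (9) and absorbing the term in $\sqrt{J_j}$ gives, for every $j$,
$$(\Theta\Gamma)_{jj}+\tfrac12J_j\le K\eta+K\sqrt{\eta\Gamma_{jj}} .$$
The maximum principle (1) yields $\max_j\Gamma_{jj}\le K\eta$. Then $|(\Theta\Gamma)_{jj}|\le K\eta$, so $J_j\le K\eta$ as well. Using (10) once more, we obtain
$$\mathrm E\|W_j\|^2\le K\eta,\qquad|\mathrm E\langle U_{jk},Z_j\rangle|=|\langle U_{jk},\mathrm EW_j\rangle|\le K\eta. \tag{11}$$

*Step 2: concentration.* For $|s|\le1$, the choice $v_j=sU_{jk}$, with all other $v_i$ equal to zero, satisfies (8). By (11), the derivative of
$$s\mapsto\log\int e^{s\langle U_{jk},Z_j\rangle}d\mu_\Theta$$
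is bounded in absolute value by $K\eta$ on $[-1,1]$. Markov's inequality gives
$$\mu_\Theta\{|\langle U_{jk},Z_j\rangle|>K\eta+u\}\le2e^{-u}.$$

From now on take $v=0$. The law $\mu_\Theta$ has convex support and a potential with Hessian at least $I/M$. Under such a law, a 1-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/(2M)}$ (Bobkov and Ledoux, 2000). Apply this to $\|W_j\|$. With $\mu_\Theta$-probability at least $1-N^{-3}$,
$$\|Z_j-b_jA_j\|^2\le K\eta,\qquad|\langle U_{jk},Z_j\rangle|\le K\eta\qquad\text{for all }j,k. \tag{12}$$

We also need a lower bound on $b_j$. Since $m=\mathrm E\langle F_j,Z_j\rangle\le My(\mathrm E\|Z_j\|^2)^{1/2}$, we have
$$m/K\le\mathrm E\|Z_j\|^2=mb_j^2+\Gamma_{jj}.$$
As $\eta/n$ is small, $b_j\ge1/K$.

*Step 3: correlations.* On the event (12), rescale each $Z_j$ so that its projection on $A_j$ equals $A_j$. The scale factors are positive and at most $K$. The rescaled column is $A_j+E_j$, where
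$$E_j\perp A_j,\qquad\|E_j\|^2\le K\eta,\qquad|\langle A_k,E_j\rangle|=|\langle U_{jk},E_j\rangle|\le K\eta .$$
Its Gram matrix therefore differs from $A^TA$ by at most $K\eta$ in each entry. By (6),
$$\|\operatorname{corr}(Z)-A^TA/m\|_{\max}\le K\eta/n .$$
By Lemma 3.3, $Y$ satisfies (12) with $b_j=1$, so the same bound holds for $\operatorname{corr}(Y)$. ∎

## 4. Posterior Consistency

**Theorem 4.1.** *For every $M_0\ge2$ there is a constant $L$ with the following property. Let $p$, $d_0\ge1$ and the parameters of the prior in Section 2.3 depend on $n$ in such a way that, for large $n$,*
$$a\ge L,\qquad d\ge Ld_0,\qquad M\ge2M_0,\qquad M^{c_0}\eta\le n\epsilon,\qquad\text{and}\qquad d\sqrt a\,\epsilon\to0. \tag{13}$$
*Then the following holds for all large $n$ and every $\Psi_0$ such that $\Theta_0\in\mathcal K(M_0)$ and $G_0$ has maximum degree at most $d_0$. With probability at least $1-N^{-2}$,*
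$$\Pi\Big(\|\Psi-\Psi_0\|_{\max}\le L\sqrt a\,\epsilon,\ \ \|\Psi-\Psi_0\|_1\le Ld_0\sqrt a\,\epsilon\ \Big|\ R\Big)\ge1-N^{-2}, \tag{14}$$
*and the same bounds hold for $\Theta-\Theta_0$.*

*If also $a\ge Ld_0$ and $|\theta_{0,jk}|>2L\sqrt a\,\epsilon$ for all $jk\in G_0$, then on the same event*
$$\Pi(G(\Theta)=G_0\mid R)\ge1-N^{-2}. \tag{15}$$

For bounded $d_0$, the parameters $a$, $d$ and $M$ can be taken to be large constants. Condition (13) then reduces to $\log p=o(n)$.

*Proof.* Here $K,K_0,K_1$ denote constants that depend only on $M_0$. In particular, they do not depend on $a$. The constant $L$ is chosen last.

*Step 1: reduction to a Gaussian posterior.* Under the Bayesian model, $Z$ given $\Theta$ has density proportional to $(\det\Theta)^{m/2}\exp\{-\frac12\operatorname{tr}(\Theta Z^TZ)\}$ on $\mathbb H^p$. Use polar coordinates in each column, with $\|Z_j\|=\sqrt m\,t_j$.

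The conditional law of $\Theta$ given the directions $Z_j/\|Z_j\|$ depends only on $S=\operatorname{corr}(Z)$. Call it $\Pi_S$. It is the $\Theta$-marginal of the law proportional to
$$e^{m\mathcal L(\Omega)/2}\,\mathbf 1_{\mathcal K(M,d)}(\Theta)\prod_{j<k}\nu(d\theta_{jk})\prod_j\frac{dt_j}{t_j}, \tag{16}$$
where
$$\omega_{jk}=t_jt_k\theta_{jk},\qquad\mathcal L(\Omega)=\log\det\Omega-\operatorname{tr}(S\Omega).$$
The directions determine the ranks. Hence
$$\Pi(\cdot\mid R)=\iint\Pi_{\operatorname{corr}(Z)}(\cdot)\,\mu_\Theta(dZ)\,\Pi(d\Theta\mid R). \tag{17}$$

Bernstein's inequality gives $\|\operatorname{corr}(Y)-\Sigma_0\|_{\max}\le C\epsilon$ with probability at least $1-N^{-3}$. Intersect this event with that of Theorem 3.1. By (13), all but $N^{-3}$ of the mixture (17) then comes from matrices $S$ with
$$\|S-\Sigma_0\|_{\max}\le C\epsilon. \tag{18}$$
Fix such an $S$. It suffices to show that $\Pi_S$ gives the asserted events probability at least $1-N^{-5}$.

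Let $Q$ be the law (16) with $\mathcal K(M,d)$ replaced by the larger set
$$\widetilde{\mathcal K}=\{\Theta\succ0:\ G(\Theta)\setminus G_0\text{ has maximum degree at most }d\}.$$
On this set $\|\Theta\|_1\le4d$. Hence $\operatorname{tr}(S\Omega)\ge(M_0^{-2}-Cd\epsilon)\sum_jt_j^2$. Since also $\det\Omega\le\prod_jt_j^2$, the law $Q$ is proper.

We construct an event of $Q$-probability at least $1-N^{-5}$ on which the assertions hold and $\Theta\in\mathcal K(M,d)$. Conditioning $Q$ on $\mathcal K(M,d)$ can only increase the probability of this event, so this will complete the proof. Write $G=G(\Theta)$ and $\Sigma=\Omega^{-1}$.

*Step 2: the scales.* Replacing $t_j$ by $(1+s)t_j$ preserves $dt_j/t_j$ and changes $\mathcal L$ by
$$\zeta=2\log(1+s)-2s(\Omega S)_{jj}-s^2t_j^2 .$$
Thus $\mathrm E_Qe^{m\zeta/2}=1$, and $Q(\zeta>24\epsilon^2)\le N^{-8}$. Take $s=\pm\epsilon$. Outside an event of probability $2pN^{-8}$,
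$$|(\Omega S)_{jj}-1|\le\epsilon(13+t_j^2)\qquad\text{for all }j. \tag{19}$$
By (18), this gives $(\Omega\Sigma_0)_{jj}\le2+Cd\epsilon\max_kt_k^2$. Now (2), applied to $\Psi_0$ with $\Gamma=\Omega$, yields
$$\max_jt_j^2\le K_0:=4M_0^4. \tag{20}$$

*Step 3: one entry at a time.* Fix a pair $jk$. Condition on a vector $t$ satisfying (20) and on all other entries of $\Theta$.

Let $P$ be the inverse of the $2\times2$ block of $\Sigma$ indexed by $j,k$. It is a Schur complement of $\Omega$, so only its off-diagonal entry varies with $\theta_{jk}$. Put
$$\gamma=\sqrt{P_{11}P_{22}}\le t_jt_k\le K_0,\qquad\rho=-P_{12}/\gamma .$$
Then $\theta_{jk}$ is affine in $\rho$, with absolute slope $\beta=\gamma/(t_jt_k)$. Positive definiteness is equivalent to $|\rho|<1$. Moreover,
$$\mathcal L=\log(1-\rho^2)+2\gamma S_{jk}\rho+\text{const},\qquad\Sigma_{jk}=\frac{\rho}{\gamma(1-\rho^2)},\qquad\frac1\gamma\le\sqrt{\Sigma_{jj}\Sigma_{kk}} .$$

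The maximizer $\rho_*$ solves $\rho_*/(1-\rho_*^2)=\gamma S_{jk}$, so it is bounded away from $\pm1$. Write $\mathcal L_*$ for the maximum. Since $\mathcal L''\le-2$, we always have $\mathcal L_*-\mathcal L\ge(\rho-\rho_*)^2$. For $|\rho-\rho_*|\le1/K$, we also have
$$\mathcal L_*-\mathcal L\le K(\rho-\rho_*)^2,\qquad|\Sigma_{jk}-S_{jk}|\le K|\rho-\rho_*|\sqrt{\Sigma_{jj}\Sigma_{kk}}. \tag{21}$$

Call the pair *free* if, given the other entries, the degree condition in $\widetilde{\mathcal K}$ does not restrict $\theta_{jk}$. Every pair in $G\cup G_0$ is free. For a free pair, integrate over $|\rho-\rho_*|\le n^{-1/2}$ and use (3) and (21). This gives
$$I:=\int e^{m(\mathcal L-\mathcal L_*)/2}\,\nu(d\theta_{jk})\ge\beta N^{-a-4}.$$
We exclude three events for a free pair.

(i) *The event that $jk\in G$ and $|\rho-\rho_*|>6\epsilon$.* Its conditional probability is at most
$$2\beta N^{-a}e^{-18m\epsilon^2}/I\le2N^{-8}.$$

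(ii) *The event that $\gamma\ge1/2$ and $|\rho-\rho_*|>3\sqrt a\,\epsilon$.* Here $\beta\ge1/(2K_0)\ge1/N$. The conditional probability is at most $N^{a+5}N^{-3a}\le N^{-8}$.

(iii) *The event that $\gamma\ge1/2$, $|\rho-\rho_*|\le6\epsilon$ and $\delta<|\theta_{jk}|\le\tau$,* where $\tau\le\sqrt a\,\epsilon$ is chosen below. If this event is nonempty, every value of $\theta_{jk}$ in $[-\delta,\delta]$ has $|\rho-\rho_*|\le K(\tau+\epsilon)$. Since $\nu([-\delta,\delta])\ge1/2$, (21) gives
$$I\ge\tfrac12\exp\{-K_1n(\tau^2+\epsilon^2)\}$$
for some $K_1\ge1$. Take $\tau^2=a\epsilon^2/(2K_1)$. The conditional probability is at most $2N^{-a}/I\le4N^{K_1-a/2}$, which is at most $N^{-8}$ for large $L$.

By a union bound, with $Q$-probability at least $1-N^{-5}$, (19) and (20) hold and none of (i)–(iii) occurs at any free pair. The rest of the proof is deterministic on this event.

*Step 4: the diagonal.* Put $s_j=t_j^2\Sigma_{jj}\ge1$ and $s_*=\max_js_j$. Since $(\Omega\Sigma)_{jj}=1$,
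$$s_j-t_j^2=1-(\Omega S)_{jj}-\sum_{k\ne j}\omega_{jk}(\Sigma_{jk}-S_{jk}).$$
For $jk\in G$, the summand is at most $K\epsilon|\theta_{jk}|s_*$ in absolute value, by (i) and (21). Every other summand is at most $\delta(s_*+K_0)$, and $p\delta\le1/n$. Hence
$$|s_j-t_j^2|\le K\epsilon\|\Theta\|_1s_* .$$
Since $\epsilon\|\Theta\|_1\le4d\epsilon\to0$, we obtain in turn
$$s_*\le2K_0,\qquad t_j^2\ge1/2,\qquad|\Sigma_{jj}-1|\le K\epsilon\|\Omega\|_1=o(1).$$
In particular, $\gamma\ge1/2$ for every pair.

Put $\Delta=\Omega-\Psi_0$ and $H=\Sigma_0-\Sigma$. Then $\|H\|_{\max}\le3$. By (18), (21) and (i)–(iii),
$$\begin{aligned}
&|H_{jj}|\le K\epsilon\|\Omega\|_1,\qquad|H_{jk}|\le K\epsilon\ \text{ on }G,\qquad|H_{jk}|\le K\sqrt a\,\epsilon\ \text{ on free pairs},\\
&|\Delta_{jk}|\ge\tau/2\ \text{ on }G\setminus G_0,\qquad|\Delta_{jk}|\le K_0\delta\ \text{ on pairs outside }G\cup G_0 .
\end{aligned} \tag{22}$$

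*Step 5: contraction.* Let $\Gamma=\Delta\Sigma\Delta\succeq0$. Direct multiplication gives
$$\Gamma\Sigma_0=\Delta H,\qquad\Delta=\Gamma+\Psi_0H\Psi_0. \tag{23}$$
Let $x$ be the largest Euclidean norm of a row of $\Delta$, and let $y=\|\Delta\|_1$. By (2),
$$\frac{x^2}{\|\Omega\|}\le\max_j\Gamma_{jj}\le K\max_j\sum_k|\Delta_{jk}H_{jk}|. \tag{24}$$

We have $\|\Omega\|\le\|\Omega\|_1\le K(1+y)$ and $|\Delta_{jj}|\le K$. Thus (22) and (24) give $x^2\le K\sqrt a\,\epsilon(1+y)^2$. Also $y\le\sqrt{3d}\,x+K/n$. Since $d\sqrt a\,\epsilon\to0$, it follows that $y\le1$, and so $\|\Omega\|_1\le K$.

Now use (24) again. In each row, the diagonal and the edges of $G_0$ contribute at most $K\sqrt{ad_0}\,\epsilon x$. The edges of $G\setminus G_0$ contribute at most $K\epsilon x^2/\tau\le Kx^2/\sqrt a$. The other entries contribute at most $K/n$. Therefore
$$x^2/K\le\max_j\Gamma_{jj}\le K\big(\sqrt{ad_0}\,\epsilon x+x^2/\sqrt a+1/n\big). \tag{25}$$
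For large $L$, the middle term on the right is absorbed. Both $x^2$ and $\|\Gamma\|_{\max}$ are then at most $Kad_0\epsilon^2$.

By (22), each vertex meets at most $4x^2/\tau^2\le Kd_0$ edges of $G\setminus G_0$. For large $L$, the graph $G$ therefore has maximum degree less than $d$, and every pair is free. Thus $\|H\|_{\max}\le K\sqrt a\,\epsilon$. The second identity in (23), together with $d_0\sqrt a\,\epsilon\to0$ and the degree bound, gives
$$\|\Delta\|_{\max}\le K\sqrt a\,\epsilon,\qquad\|\Delta\|_1\le Kd_0\sqrt a\,\epsilon. \tag{26}$$

Recall that $\psi_{jk}=\omega_{jk}\sqrt{\Sigma_{jj}\Sigma_{kk}}$ and $\theta_{jk}=\omega_{jk}/\sqrt{\omega_{jj}\omega_{kk}}$. Since $|\Sigma_{jj}-1|\le K\epsilon$ and $\|\Omega\|_1\le K$, the bounds (26) pass to $\Psi-\Psi_0$ and $\Theta-\Theta_0$. In particular $\|\Theta-\Theta_0\|_1\to0$. Lemma 2.1(b) now shows that $\Theta\in\mathcal K(2M_0,d)\subset\mathcal K(M,d)$. This proves (14).

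*Step 6: selection.* Under the signal condition, the entrywise bound implies $G_0\subset G$. By (22), $|H_{jk}|\le K\epsilon$ on $G_0$, so (25) holds with $\sqrt{d_0}$ in place of $\sqrt{ad_0}$. Hence $x\le K\sqrt{d_0}\,\epsilon$. This is less than $\tau/2$ when $a\ge Ld_0$ and $L$ is large. By (22), $G\setminus G_0$ is empty, which proves (15). ∎

The exceptional probabilities are summable in $n$, so the posterior statements also hold almost surely. Letting $a$, $d$ and $M$ grow slowly gives one sequence of priors that works for all fixed $M_0$ and $d_0$. By Lemma 2.1(a), for fixed $p$ this sequence is consistent at every $\Psi_0$, including the sparse ones.

The entrywise rate and the range of dimensions are sharp. Consider the $\binom p2$ models with a single edge of strength $\theta=c\min(1,\sqrt{\log p/n})$, where $c\le1/2$. They lie in $\mathcal K(2)$, and their inverse correlation matrices are at least $\theta$ apart in maximum norm. Each has Kullback–Leibler divergence $-\frac n2\log(1-\theta^2)\le c^2\log p$ from the independence model. For small $c$ and large $p$, Fano's inequality shows that no procedure identifies the edge with probability tending to one, even from Gaussian data. Thus $\log p=o(n)$ is necessary for uniform consistency. For constant $a$ and $p$ at least a power of $n$, the entrywise rate in (14) is minimax and the signal condition has the optimal order.

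The theorem asks more of the prior than the positivity assumed by Mulgrave and Ghosal (2018), and it does not cover their unrestricted horseshoe prior on the Cholesky factor. Theorem 3.1 and the representation (17) do apply to any prior supported on $\mathcal K(M)$. We do not know whether the bound on $\Lambda$ can be replaced by a bound on the eigenvalues alone.

## 5. Credible Intervals

When $\log p=o(\sqrt n)$, the error in Theorem 3.1 is $o(n^{-1/2})$ for fixed $M$. It is then small enough to identify the shape of the marginal posteriors.

Let $\mathcal S$ be the space of symmetric matrices supported on $G_0$ and the diagonal. For $X\in\mathcal S$, let $\mathcal IX$ be the orthogonal projection of $\Sigma_0X\Sigma_0$ on $\mathcal S$. Fix an edge $jk\in G_0$, which may depend on $n$. Let $\dot g\in\mathcal S$ be the gradient at $\Psi_0$ of $g(\Omega)=\omega_{jk}/\sqrt{\omega_{jj}\omega_{kk}}$, and set
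$$B=\mathcal I^{-1}\dot g,\qquad\sigma^2=2\langle\dot g,B\rangle,\qquad\hat\theta=\theta_{0,jk}+\langle B,\Sigma_0-\operatorname{corr}(Y)\rangle .$$
The model $\mathrm N_p(0,\Omega^{-1})$, $\Omega\in\mathcal S$, has Fisher information $\mathcal I/2$ at $\Psi_0$. Thus $\sigma^2$ is the information bound for an oracle who knows the graph and knows each transformation up to scale.

**Theorem 5.1.** *Use the spike-and-slab prior. Assume the conditions of Theorem 4.1, including those for (15), with $a$, $d$, $d_0$ and $M$ fixed. Let $\log p=o(\sqrt n)$. There is a constant $K$ such that, for large $n$, with probability at least $1-N^{-2}$,*
$$\sup_x\Big|\Pi\big(\sqrt n(\theta_{jk}-\hat\theta)/\sigma\le x\mid R\big)-\Phi(x)\Big|\le K\eta/\sqrt n .$$
*Moreover, $\sqrt n(\hat\theta-\theta_{0,jk})/\sigma$ converges in law to $\mathrm N(0,1)$.*

*Proof.* Constants may now depend on $a$, $d$, $d_0$ and $M$. The eigenvalues of $\mathcal I$ and the Frobenius norm of $\dot g$ are bounded away from zero and infinity. Hence so is $\sigma$.

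We first bound $B$. For $X\in\mathcal S$, the matrix $\Gamma=X\Sigma_0X$ satisfies $(\Gamma\Sigma_0)_{ii}=\sum_lX_{il}(\mathcal IX)_{il}$. Let $x$ be the largest Euclidean row norm of $X$. Then (2) gives $x^2\le Kx\|\mathcal IX\|_{\max}$, so $\|X\|_{\max}\le K\|\mathcal IX\|_{\max}$. Since $\mathcal I$ is self-adjoint,
$$\sum_{i,l}|B_{il}|=\langle\dot g,\mathcal I^{-1}\operatorname{sign}B\rangle\le K. \tag{27}$$

Work on the event used in Step 1 of the preceding proof, and fix $S$ with $\|S-\operatorname{corr}(Y)\|_{\max}\le M^{c_0}\eta/n$. Let $Q_0=Q(\cdot\mid G=G_0)$. Its $\Theta$-marginal is within $2N^{-5}$ of $\Pi_S$ in total variation. Under $Q_0$, the matrix $\Omega$ has Lebesgue density
$$\pi(\Omega)\propto e^{m\mathcal L(\Omega)/2}\prod_i\omega_{ii}^{-1-\deg(i)/2}$$
on the positive definite part of $\mathcal S$, where degrees are taken in $G_0$.

By (26), for some $K_2$ the set $\mathcal V=\{\|\Delta\|_{\max}\le K_2\epsilon\}$ has $Q_0$-probability at least $1-N^{-5}$. Choose a Lipschitz function $\chi:\mathcal S\to[0,1]$ that equals one on $\mathcal V$, vanishes when $\|\Delta\|_{\max}\ge2K_2\epsilon$, and satisfies $|\partial_B\chi|\le K\sqrt n$. On its support,
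$$\Sigma=\Sigma_0-\Sigma_0\Delta\Sigma_0+O(\epsilon^2)$$
in spectral norm. Put
$$V=\sqrt m\,\{\langle\dot g,\Delta\rangle-\langle B,\Sigma_0-S\rangle\}/\sigma .$$
By (27), on the support of $\chi$,
$$\partial_BV=\frac{\sigma\sqrt m}2,\qquad\partial_B\log\pi=\frac m2\langle B,\Sigma-S\rangle+O(1)=-\frac{\sigma\sqrt m}2V+O(\log N).$$

We now apply Stein's method; see Rosa (2026) for its use with semiparametric posteriors. For each $x$, the equation $f'(v)-vf(v)=\mathbf 1\{v\le x\}-\Phi(x)$ has a solution with $|f|\le1$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.3). The integral of $\partial_B\{\chi f(V)\pi\}$ over $\mathcal S$ is zero, and $\partial_B\chi$ vanishes almost everywhere on $\mathcal V$. It follows that
$$|Q_0(V\le x)-\Phi(x)|\le K(\log N)/\sqrt n+KN^{-5}.$$
On $\mathcal V$, Taylor's formula and (27) give
$$\sqrt m(\theta_{jk}-\hat\theta)/\sigma=V+O(\eta/\sqrt n).$$
This proves the asserted bound for $\Pi_S$. The mixture (17) transfers it to $\Pi(\cdot\mid R)$.

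For the last assertion, let $\hat\Sigma$ be the second-moment matrix of the uncentered transformed data, and put $D=\operatorname{diag}(\hat\Sigma)-I$. The largest absolute sample mean and $\|\hat\Sigma-\Sigma_0\|_{\max}$ are $O_P(\epsilon)$. Hence, in maximum norm,
$$\operatorname{corr}(Y)=\hat\Sigma-\tfrac12(D\Sigma_0+\Sigma_0D)+O_P(\epsilon^2).$$
The function $g$ is invariant under diagonal rescaling, and $\Psi_0D+D\Psi_0\in\mathcal S$. Therefore
$$\langle B,D\Sigma_0+\Sigma_0D\rangle=\langle\dot g,\Psi_0D+D\Psi_0\rangle=0 .$$
By (27),
$$\hat\theta-\theta_{0,jk}=\langle B,\Sigma_0-\hat\Sigma\rangle+o_P(n^{-1/2}).$$
The leading term is an average of independent centered Gaussian quadratic forms. Each has variance $2\operatorname{tr}(B\Sigma_0B\Sigma_0)=\sigma^2$ and fourth moment at most $15\sigma^4$. Lyapunov's theorem completes the proof. ∎

Consequently, equal-tailed credible intervals for each nonzero partial correlation have asymptotically exact frequentist coverage, and the posterior median attains the oracle variance. To first order, nothing is lost by using only the ranks or by having to learn the graph.
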